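# On the Choice of the Drop Candidate in CHOKe: Extending the Steady-State Bound to a Time-Varying Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** CHOKe compares each arriving packet with one drawn uniformly from the queue, and drops both if they belong to the same flow. In steady-state models with many TCP flows, this limits a constant-rate UDP flow to $1/(e+1)=26.9\%$ of the link. Eshete and Jiang showed that the limit fails when the UDP rate changes. This paper shows that the failure can be repaired by changing only the draw. We let the weight of a queued packet decay exponentially with the number of packets admitted after it. In the fluid model the steady state is unchanged, and the limit then holds on every interval and for every sending pattern, up to a constant burst. At packet level we consider one UDP flow, a backlog that stays above $b$, and TCP packets that never match. We prove that the long-run UDP share is at most $1/(e+1)+O(b^{-1/8})$, even if the sender sees the queue and has unlimited rate. Conversely, every fixed weighting by age with one comparison per arrival concedes $1/(e+1)$ to some adaptive sender. More generally, as $b\to\infty$, the rising part of CHOKe's steady-state curve is the minimax share in this class for each mean sending rate.

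## I. Introduction

### A. Overview on Flow Protection

A router can shield TCP flows from an unresponsive flow by giving each flow its own queue [1]. The price is per-flow state. A shared FIFO queue with random dropping, such as RED [2], needs no such state, but rewards a flow for sending faster. Schemes between these two are commonly judged by the largest share they leave to an unresponsive flow in equilibrium.

An unresponsive flow has no reason to stay in equilibrium. Pulsed traffic is a known way to exploit TCP timeouts [3] and the adaptation of queue management [4]. A useful guarantee should therefore cover every sending pattern.

### B. CHOKe

CHOKe [5] draws a random *candidate* from the queue at each arrival during congestion. If the candidate and the arrival belong to one flow, both are dropped. The following is known for one UDP flow competing with many TCP flows.

- *Steady state:* at any constant rate, the UDP share is at most $1/(e+1)$ [6], [7], [8].
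- *More comparisons:* gCHOKe draws again after every match. With no limit on the number of draws, its steady-state bound is 20.5% [9].
- *Transient regime:* Eshete and Jiang [10] found that after a drop in the UDP rate, the UDP utilization can climb above 70% within one queueing delay.

The last finding raises a question: **is the loss of protection inherent in random matching, or does it come from the way the candidate is drawn?**

Other ways of drawing have been considered. The original paper [5] studies comparison with the head of the queue and with the most recent packets. CHOKeD [11] treats the front and rear of the queue differently. SRED [12] compares arrivals with a randomly overwritten list, which favors recent packets. We know of no result for these schemes that recovers the steady-state bound for arbitrary senders, or that identifies a best draw.

### C. Contribution of This Paper

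We measure the age of a packet by the number of later admissions, and draw the candidate with a weight that depends on its age. No flow state is needed. The results concern one UDP flow in a persistently congested queue. As in [6], [7], [10], matches between TCP packets are neglected.

First, for exponentially decaying weights we prove an exact inequality in the fluid model. It extends the steady-state bound to every interval and every sending pattern, up to a constant burst (Theorem 1).

Second, we prove the inequality for the randomized packet-level queue, with a relative error that vanishes for large backlogs (Theorem 2). The sender may be adaptive and arbitrarily fast. With $m$ comparisons per arrival, the limiting bound is $1/(em+1)$. Two comparisons thus give 15.5% against all senders, below the constant-rate bound of gCHOKe.

Third, with one comparison, no fixed weighting by age does better (Theorem 3). This determines the limiting minimax share for every mean sending rate (Corollary 2).

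### D. Structure of the Paper

Sec. II defines the model. Sec. III gives examples and recalls the steady state. Sec. IV contains the results, Sec. V gives numerical values and practical limits, and Sec. VI concludes. Two lemmas are proved in the Appendix.

## II. System Model and Notation

One UDP flow and many TCP flows send equal-sized packets to a FIFO link of capacity $C$. Admitted packets are numbered $1,2,\dots$, and packets present initially have numbers $\le0$. Put $v_t=1$ if packet $t$ is UDP, and $v_t=0$ otherwise. *Stage $t$* begins just after admission $t$ and ends with admission $t+1$. During stage $t$, packet $s$ has *age* $t-s$.

An *age law* of depth $b$ is a nonzero vector of weights $w_0,\dots,w_{b-1}\ge0$, with $w_j=0$ for $j\ge b$. At each arrival, the router draws $m$ candidates independently from the queued packets, with probabilities proportional to their weights.

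- If some candidates belong to the arriving flow, they and the arrival are dropped.
- Otherwise, or if no queued packet has positive weight, the arrival is admitted.

RED or buffer overflow may also reject an arrival, before or after the draw. Plain CHOKe differs only in taking $m=1$ and drawing uniformly from the whole queue.

The *exponential law* is

$$w_j=(1-q)q^j\quad(0\le j<b),\qquad q=e^{-\kappa},\qquad \kappa b\ge\ln(1/\kappa).\tag{1}$$

Our default choice is $\kappa=(\ln b)/b$. We assume throughout:

**I.** No packet is transmitted before it reaches age $b$. This holds if the backlog always exceeds $b$.

**II.** TCP packets keep being admitted, and they never match. This is the limit of many TCP flows.

No model of TCP is needed. Arrivals, transmissions and RED decisions may depend on the whole past, including earlier draws. Each draw uses fresh randomness, and each stage contains finitely many events.

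A UDP packet is a *survivor* if it reaches age $b$ in the queue. By Assumption I, the survivors are exactly the UDP packets that are transmitted. Since the queue is FIFO, an interval $I$ of packet numbers corresponds to a contiguous stretch of the output.

**Table I. Notation**

| Symbol | Description |
|---|---|
| $T(I)$ | number of TCP packets in $I$ |
| $S(I)$ | number of admitted UDP packets in $I$ |
| $U(I)$ | number of survivors in $I$ |
| $T(n),S(n),U(n)$ | the same for $I=[1,n]$ |
| $X(n)$ | number of UDP arrivals up to admission $n$ |
| $n_k$ | number given to the $k$th admitted TCP packet |

The long-run UDP utilization $\mu_0$ and mean sending rate $x_0$ are defined by

$$\mu_0=\limsup_{k\to\infty}\frac{\mathbb EU(n_k)}{\mathbb EU(n_k)+k},\qquad \frac{x_0}{C}=\limsup_{k\to\infty}\frac{\mathbb EX(n_k)}{\mathbb EU(n_k)+k}.\tag{2}$$

## III. Motivation and Background

### A. Motivating Examples

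Both examples concern plain CHOKe.

*Example 1* (from [10]): A UDP flow of rate $3C$ stops. During the next queueing delay its utilization rises from 21% to 67%.

*Example 2:* Suppose window-limited TCP sources keep exactly $B$ packets in the queue, with $B$ even, and there are no RED or overflow drops. Starting with no packets in the queue, the UDP flow sends an instantaneous burst until it has $B/2$ packets there.

During the burst the matching probability is below $1/3$, so each arrival adds at least $1/3$ of a packet on average. The expected burst length is therefore at most $3B/2$. The flow then stays silent for $3B/2$ transmissions. All its queued packets are delivered, and the queue returns to its initial state. Repeating this gives $\mu_0=1/3$ with $x_0\le C$.

### B. Observation and Objective

The bound $1/(e+1)$ corresponds to $U\le T/e$. In both examples, $U(I)-T(I)/e$ reaches a fixed fraction of the backlog within one queueing delay. In Example 2 these excesses accumulate. The reason is that a queued UDP packet can be removed only by later arrivals of its own flow, which the sender can withhold. Our objective is a draw under which such timing gains nothing.

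### C. Background on Steady State Models

Let $h_0$ be the UDP buffer share, and set $e^a=(1-h_0)/(1-2h_0)$. With RED drops neglected, the steady state of plain CHOKe [6], [10] is given by $\mu_0=\mu(a)$ and $x_0=x(a)C$, where

$$\mu(a)=\frac{a}{a+e^a},\qquad x(a)=(2e^a-1)\mu(a).\tag{3}$$

Both functions increase on $[0,1]$, and $\mu$ is largest at $a=1$. The best share available to a constant-rate flow of rate at most $xC$ is thus

$$\mu^*(x)=\begin{cases}\mu(a),&x=x(a),\ 0<a\le1,\\ 1/(e+1),&x\ge x(1)\approx1.193.\end{cases}\tag{4}$$

The proofs below use (3) and (4) only as definitions.

## IV. Modeling the Queue under a Changing Rate

Secs. IV-A to IV-C concern the exponential law (1).

### A. Race Argument

A UDP arrival is admitted by drawing TCP packets. Each attempt risks drawing a queued UDP packet instead. Define

$$z_0=1,\qquad z_t=qz_{t-1}+(1-q)(1-v_t).\tag{5}$$

Unrolling (5) shows that, for any initial queue, the total weight of the TCP packets in stage $t$ is at most $z_t$.

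**Lemma 1.** *Consider a UDP arrival in stage $t$ and a queued UDP packet $s$. Conditionally on the past,*

$$\Pr(s\text{ is dropped})\ \ge\ \frac{m\,w_{t-s}}{z_t}\,\Pr(\text{the arrival is admitted}).$$

*Proof.* We may assume that $w_{t-s}>0$ and that the draw takes place. Let $W$ be the total weight in the queue, and let $Z\le z_t$ be the TCP weight. If $Z=0$, admission is impossible. Otherwise it has probability at most $(Z/W)^m$. The probability that one candidate is $s$ and all others are TCP is $m(w_{t-s}/W)(Z/W)^{m-1}$. Comparing the two gives the claim. ∎

### B. Fluid Model

Measure admitted traffic by a variable $u\in[0,A]$, in units of $1/\kappa$ packets. Let $v(u)\in[0,1]$ be the UDP fraction of the traffic admitted at $u$. It may be any measurable function. Define

$$z'=1-v-z,\qquad H(u)=\int_u^Ae^{-(y-u)}\frac{v(y)}{\max\{z(y),\varepsilon\}}\,dy,\tag{6}$$

where $0<z(0)\le1$ and $0\le\varepsilon\le1$. Let $\chi(u)$ be the indicator of $z(u)\ge\varepsilon$.

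The fluid model is the case $\varepsilon=0$, for which $\chi=1$. The equation for $z$ is the continuous form of (5). The integral $H(u)$ adds up the risks in Lemma 1 over all later UDP admissions. The surviving fraction of the UDP fluid admitted at $u$ is $e^{-H(u)}$ for $m=1$, and at most $e^{-mH(u)}$ in general. This is the thinning of Tang, Wang and Low [7], with weights. The cutoff $\varepsilon>0$ is needed only in Sec. IV-C.

**Remark:** Take $m=1$ and constant $v<1$. Away from the endpoints, $z=1-v$ and $H=a$, where $a=v/(1-v)$. Per TCP packet, $a$ UDP packets are admitted and $ae^{-a}$ survive. Each lost packet costs one more arrival, so $2a-ae^{-a}$ are sent. This is exactly (3). The same computation works for any weight profile of integral one. The steady state therefore cannot distinguish between profiles, and only a changing rate reveals the difference.

**Theorem 1.** *Let $v,z,H$ satisfy (6). For every interval $J\subset[0,A]$, every $m\ge1$ and every $a\in(0,1]$,*

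$$\int_J\chi\,v\,e^{-mH}\ \le\ \frac{a^2e^{-a}}{m}\int_J(1-v)+(1-a)e^{-a}\int_Jv+2.\tag{7}$$

*In particular, taking $a=1$ and $\varepsilon=0$, the fluid model satisfies $U\le T/(em)+2/\kappa$ on every interval.*

*Proof.* Let $\theta=m/a\ge1$ and $\zeta=\max\{z,\varepsilon\}$. Put

$$G(z)=\min\Big\{\frac1z,\ \frac1{e\theta(1-z)}\Big\}.$$

Then $0\le G=zG+(1-z)G\le2$. We claim that at every point

$$(1+\theta)\Big[\chi ve^{-\theta H}-\frac{1-v}{e\theta}\Big]\ \le\ \theta e^{-\theta H}\Big(\frac v\zeta-H\Big)+G(z)(v+z-1).\tag{8}$$

For fixed values of $z$ and $H$, both sides are affine in $v$. It suffices to check $v=0$ and $v=1$.

*Case $v=0$.* The claim is the sum of $\theta He^{-\theta H}\le1/e$ and $(1-z)G\le1/(e\theta)$.

*Case $v=1$ and $z<\varepsilon$.* The left side is zero. The right side is nonnegative, because (6) gives $H\le1/\varepsilon$.

*Case $v=1$ and $z\ge\varepsilon$.* The claim reads

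$$(1+\theta H)e^{-\theta H}\le\theta e^{-\theta H}\,\frac{1-z}{z}+zG(z).$$

If $zG=1$, this holds because the left side is at most 1. Otherwise $zG=z/(e\theta(1-z))$. By the inequality of arithmetic and geometric means, the right side is then at least

$$2e^{-(1+\theta H)/2}=2e^{(\theta H-1)/2}e^{-\theta H}\ge(1+\theta H)e^{-\theta H}.$$

This proves (8).

Since $H'=H-v/\zeta$ almost everywhere, the right side of (8) equals $(e^{-\theta H})'-G(z)z'$. Its integral over $J$ is at most $1+\int_0^1G\le3$. Hence

$$\int_J\chi ve^{-\theta H}\le\frac1{e\theta}\int_J(1-v)+2.\tag{9}$$

Finally, apply $y^a\le1-a+ay$ with $y=e^{1-\theta H}$. This gives

$$e^{-mH}\le(1-a)e^{-a}+ae^{1-a}e^{-\theta H}.$$

Multiply by $\chi v$, integrate, and use (9) and $ae^{1-a}\le1$ to obtain (7). ∎

**Remark:** Bounding the gain over a steady state by an exact derivative is the storage-function method of control theory [13], [14]. It applies here because exponential weights make both the past, through $z$, and the future, through $H$, obey first-order equations.

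### C. Analysis of the Packet-Level Queue

A real sender can react to lucky draws, and a fast sender has many chances to be lucky. The next theorem shows that this changes only lower-order terms. Define the largest excess up to admission $n$ by

$$\Delta(n)=\sup_{I,\,a}\Big[U(I)-\frac{a^2e^{-a}}{m}T(I)-(1-a)e^{-a}S(I)\Big],$$

where $I$ ranges over the intervals in $[1,n]$, including the empty one, and $a$ ranges over $(0,1]$.

**Theorem 2.** *For each $m$ there is a constant $c$ such that the following holds for all sufficiently small $\kappa$. Under the law (1) and Assumptions I and II, for every initial queue, every sender and every finite stopping time $n$,*

$$\mathbb E\Delta(n)\le c\Big(\eta\,\mathbb ET(n)+\frac1\kappa\Big),\qquad\eta=\kappa^{1/7}\ln^2(1/\kappa).\tag{10}$$

The right side does not involve the number of packets that the UDP flow sends.

By monotone convergence it suffices to treat bounded $n$. Constants in $O(\cdot)$ depend only on $m$ unless stated otherwise. Put

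$$\varepsilon=\kappa^{1/7},\qquad\ell=\lceil\varepsilon^{-4}\rceil,\qquad\lambda=\ln(1/\kappa),\qquad\bar T=T(n)+1/\kappa.$$

We take $\kappa$ small enough that $m\kappa\ell\le\varepsilon$ and $\ell\ge3$.

Embed each sample path in (6) by setting $A=\kappa n$, $z(0)=1$, and $v(u)=v_t$ on $(\kappa(t-1),\kappa t]$. Then $z(\kappa t)=z_t$ exactly. For an interval $I$ of packet numbers, let $\tilde I$ be the corresponding interval of $u$.

The *blocks* are the intervals $[(k-1)\ell+1,k\ell]$ contained in $[1,n]$. A block is *active* if $z_{k\ell}\ge2\varepsilon$. A UDP packet $s$ is *late* if $z_{s-1}<3\varepsilon$. Since $|z'|\le1$ and $\kappa\ell\le\varepsilon$, we have $z\ge\varepsilon$ throughout an active block. For the same reason, every UDP packet in an inactive block is late.

The following two lemmas are proved in the Appendix.

**Lemma 2.** *There are random variables $R_Q\ge0$ such that every active block $Q$ satisfies*

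$$U(Q)\le\frac1\kappa\int_{\tilde Q}\chi ve^{-mH}+R_Q,$$

*and the sum of $R_Q$ over the active blocks has expectation $O(\varepsilon\,\mathbb E\bar T)$.*

**Lemma 3.** *The number $U_{\rm late}$ of late survivors in $[1,n]$ has expectation $O(\varepsilon\lambda^2\,\mathbb E\bar T+1/\kappa)$.*

*Proof of Theorem 2.* Fewer than $2\ell$ packets of an interval $I$ lie outside the blocks contained in $I$. Therefore

$$U(I)\le\frac1\kappa\int_{\tilde I}\chi ve^{-mH}+\sum_{Q\text{ active}}R_Q+U_{\rm late}+2\ell.$$

Theorem 1 holds on every sample path, for all $I$ and $a$ at once. It gives

$$\Delta(n)\le\frac2\kappa+2\ell+\sum_{Q\text{ active}}R_Q+U_{\rm late}.$$

Taking expectations and using Lemmas 2 and 3 yields (10). ∎

**Corollary 1.** *Use the exponential law with $\kappa=(\ln b)/b$, under Assumptions I and II. As $b\to\infty$, the following hold uniformly over all senders.*

*(a) $\mu_0\le 1/(em+1)+O(b^{-1/8})$.*

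*(b) Fix an integer $K$. Start at any admission and run until $Kb$ further TCP packets have been admitted. The maximum of $U(I)-T(I)/(em)$ over the intervals in this stretch has expectation $O(b/\ln b)$, with a constant depending on $K$ and $m$.*

*Proof.* Here $\eta=O(b^{-1/8})$. Take $a=1$ in the definition of $\Delta$. For (a), apply (10) with $n=n_k$ and let $k\to\infty$. For (b), restart the numbering at the given admission and take $n=n_{Kb}$. ∎

Part (b) addresses the transient of [10]. The excess, which is a fixed fraction of the backlog in the examples of Sec. III-A, becomes a vanishing fraction.

### D. Optimality

**Theorem 3.** *Let $m=1$ and take any age law of any depth $b$. Suppose that Assumptions I and II hold, that there are no RED or overflow drops, and that the $b$ most recent packets are initially TCP. For each $a\in(0,1]$, some sender achieves*

$$\mu_0\ge\mu(a)\qquad\text{with}\qquad x_0\le x(a)C.$$

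*This sender observes the admissions and can send a burst between two TCP arrivals.*

*Proof.* Normalize the weights so that $\sum_jw_j=1$. The TCP weight in stage $t$ is exactly

$$Z_t=\sum_jw_j(1-v_{t-j})\le1.$$

At the start of stage $t$, the sender tosses a coin with success probability $aZ_t$. On success it sends until one packet is admitted. Otherwise it waits for the next TCP admission.

A burst ends when a TCP packet is first drawn. A queued UDP packet of age $j$ is drawn before then with probability $w_j/(Z_t+w_j)$. If $Z_t>0$, its probability of being dropped in this stage is

$$\frac{aZ_tw_j}{Z_t+w_j}\le\frac{aw_j}{1+w_j}\le\frac{aw_j}{1+aw_j}\le1-e^{-aw_j}.$$

If $Z_t=0$, there is no burst. Multiplying over the stages, every admitted UDP packet survives with conditional probability at least $e^{-a}$.

Let $n=n_k$. This stopping time is bounded, because $Z_t=0$ after $b$ consecutive UDP admissions. We obtain

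$$\mathbb EU(n)\ge e^{-a}\,\mathbb ES(n),\qquad\mathbb ES(n)=a\,\mathbb E\sum_{t=0}^{n-1}Z_t.$$

Each UDP packet contributes at most 1 to $\sum_{t=0}^{n-1}(1-Z_t)$, and exactly 1 if its number is at most $n-b$. Since $n=S(n)+k$, it follows that

$$k\le\sum_{t=0}^{n-1}Z_t\le k+b.$$

Each rejected UDP arrival removes one admitted UDP packet, so $X(n)\le2S(n)-U(n)$. Hence

$$\mathbb EU(n)\ge ae^{-a}k,\qquad\mathbb EX(n)\le(2a-ae^{-a})k+2ab.$$

Substituting in (2) completes the proof. ∎

The hypotheses of Theorem 3 are met, for instance, by the TCP sources of Example 2 with $B>b$.

For $m=1$ and $0<x\le\infty$, define

$$V_b(x)=\inf_w\ \sup\ \mu_0.$$

The infimum is over age laws of depth $b$. The supremum is over all traffic allowed in Sec. II with $x_0\le xC$.

**Corollary 2.** *As $b\to\infty$, uniformly in $x$,*

$$\mu^*(x)\le V_b(x)\le\mu^*(x)+O(b^{-1/8}).$$

*The exponential law with $\kappa=(\ln b)/b$ satisfies the upper bound for all $x$ simultaneously.*

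*Proof.* The lower bound is Theorem 3. For $x\ge x(1)$, the upper bound is Corollary 1(a).

Now let $x=x(a)$ with $a<1$, and put $\alpha=a^2e^{-a}$ and $\sigma=(1-a)e^{-a}$. A UDP packet numbered at most $n-b$ that does not survive is dropped before admission $n$. Each such drop uses a different rejected UDP arrival. Thus $2S(n)\le X(n)+U(n)+b$.

Insert this in (10) with $n=n_k$ and $I=[1,n]$. Divide by $\mathbb EU(n_k)+k$, and pass to a subsequence that attains $\mu_0$ in (2). We get

$$\mu_0\le\alpha(1-\mu_0)+\frac\sigma2(x+\mu_0)+c\eta.$$

By (3),

$$\mu(a)=\alpha(1-\mu(a))+\frac\sigma2(x+\mu(a)).$$

Subtracting, and using $1+\alpha-\sigma/2\ge1/2$, gives $\mu_0\le\mu(a)+2c\eta$. ∎

## V. Evaluation

This section evaluates the formulas. It reports no simulations.

### A. Numerical Values

Table II lists points of (4). For plain CHOKe they describe constant-rate senders. For the exponential law with $m=1$ they are, as $b\to\infty$, the worst case over all senders whose mean rate is at most the given value.

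**Table II. Limiting minimax share**

| Mean rate limit $x$ | 0.256 | 0.535 | 0.846 | $\ge1.193$ |
|---|---|---|---|---|
| $\mu^*(x)$ | 16.3% | 23.3% | 26.2% | 26.9% |

To see what happens to pulses, take the fluid model with $m=1$. Let $v$ alternate between 1 and 0 on intervals of length $p$. During a pulse, the periodic solution of (6) with an infinite horizon is

$$H(u)=e^u(1+e^{-p})\Big(\frac{p}{1-e^{-2p}}-u\Big),\qquad0\le u\le p.$$

Numerical integration of $e^{-H}$ gives UDP shares of about 25.5%, 21.4% and 8.9% for $p=0.5$, $1$ and $2$. The share tends to 26.9% as $p\to0$, where the pulses merge into a constant rate.

### B. Implementation and Limits

The Linux implementation of CHOKe [15] keeps the queue in a ring buffer in which dropped packets leave holes. If slots are assigned in order of admission, the law (1) amounts to drawing a truncated geometric offset from the tail and redrawing at a hole.

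The redraws can be avoided. Keep the flow identifier in each hole, and let a match with a hole drop the arrival. The proof of Lemma 1 is unchanged once $W$ includes the holes. Theorem 2 and Corollary 1 therefore also hold for this variant, which inspects one slot per comparison.

The results have three limits.

1. Theorem 2 is asymptotic. Its error term has not been optimized, and it gives no useful number at practical buffer sizes. The explicit guarantee is the fluid bound of Theorem 1.
2. Concentrating the draw on recent packets makes a bursty TCP flow more likely to match itself. Assumption II hides this cost. Without the no-match assumption, Theorem 2 still holds with $T$ counting admitted TCP packets, but some of those may later be dropped.
3. Optimality is proved for one comparison and fixed age laws. It is not claimed for $m>1$, or for routers that adapt the draw to the outcomes of earlier comparisons.

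## VI. Conclusion

The transient found by Eshete and Jiang is not inherent in random matching. Drawing the candidate with exponentially decaying weights leaves the fluid steady state unchanged. For one UDP flow in a congested queue with many TCP flows, it turns the steady-state curve into a guarantee against every sender as the backlog grows. With one comparison per arrival, no fixed age law gives a better limiting guarantee. The true order of the finite-buffer error, and whether other weight profiles are also optimal, are left open.

## Appendix

### Proof of Lemma 2

Let $Q$ be an active block with last packet $t_0$. Whether it is an active block is known at admission $t_0$, and we condition on the history up to that admission. Put $t_1=\min\{t_0+b-\ell,\,n\}$. In stages $t_0,\dots,t_1-1$, all packets of $Q$ have age below $b$. For these stages define

$$\delta(t)=\frac{m(1-q)q^{t-t_0+\ell}}{\max\{z_t,\varepsilon\}}.$$

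Then $\delta(t)\le mw_{t-s}/z_t$ for all $s\in Q$, and $\ell\delta(t)\le m\kappa\ell/\varepsilon\le1$.

*Step 1: the noise.* Index the UDP arrivals in these stages by $i=1,2,\dots$. For arrival $i$, let

- $\delta_i$ be the current value of $\delta$;
- $A_i$ be the indicator that the arrival is admitted;
- $K_i$ be the number of packets of $Q$ that it drops;
- $N_i$ be the number of UDP packets of $Q$ left afterwards.

The initial count satisfies $N_0\le S(Q)\le\ell$. By Lemma 1, the variable $Y_i=\delta_iN_{i-1}A_i-K_i$ has nonpositive conditional mean. Since $K_i\le m$ and $\sum_iK_i\le\ell$,

$$\mathbb E\sum_iY_i^2\le\mathbb E\sum_i(\delta_iN_{i-1}A_i+mK_i)\le(m+1)\,\mathbb E\sum_iK_i\le(m+1)\ell.$$

Let $M$ be the martingale that starts at 0 and has increments $Y_i-\mathbb E[Y_i\mid\text{past}]$. Put $M^*=\sup_i|M_i|$. Doob's inequality gives $\mathbb EM^*\le2\sqrt{(m+1)\ell}$. Moreover,

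$$N_i=(1-\delta_iA_i)N_{i-1}+Y_i\le(1-\delta_iA_i)N_{i-1}+M_i-M_{i-1}.$$

Unroll this recursion to the last arrival. The coefficient of $M_i-M_{i-1}$ is $\prod_{j>i}(1-\delta_jA_j)$, which lies in $[0,1]$ and is nondecreasing in $i$. By summation by parts, the martingale terms contribute at most $2M^*$ on every path. All survivors of $Q$ are still queued at admission $t_1$. Hence

$$U(Q)\le S(Q)e^{-D}+2M^*,\qquad D=\sum_{t=t_0}^{t_1-1}v_{t+1}\delta(t).\tag{11}$$

*Step 2: comparison with $H$.* If $v_{t+1}=1$, then $z(u)=z_te^{-(u-\kappa t)}$ on $[\kappa t,\kappa(t+1)]$. On that interval,

$$\frac{e^{-(u-\kappa t)}}{\max\{z(u),\varepsilon\}}\le\frac1{\max\{z_t,\varepsilon\}}.$$

Splitting the integral in (6) at $\kappa t_1$ gives

$$H(\kappa t_0)\le\frac{D}{m\gamma}+\frac{q^{b-\ell}}{\varepsilon},\qquad\gamma=\frac{(1-q)q^\ell}{\kappa}\in[1-2\kappa\ell,\,1].$$

By (1), $q^{b-\ell}\le e\kappa\le\kappa\ell$. Also $H\le1/\varepsilon$ and $|H'|\le1/\varepsilon$. It follows that

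$$D/m\ge H(u)-4\kappa\ell/\varepsilon\qquad\text{for all }u\in\tilde Q.$$

Since $D\ge0$, this implies $e^{-D}\le e^{-mH(u)}+4m\kappa\ell/\varepsilon$ on $\tilde Q$. We have $\chi=1$ on $\tilde Q$ and $S(Q)=\kappa^{-1}\int_{\tilde Q}v$. Therefore (11) gives the stated inequality with

$$R_Q=2M^*+4m\kappa\ell^2/\varepsilon.$$

By the choice of $\varepsilon$ and $\ell$, the conditional mean of $R_Q$ is $O(\varepsilon^2\ell)$.

*Step 3: counting blocks.* Integrating the equation for $z$ gives

$$\int_0^{\kappa n}z\le\kappa T(n)+1=\kappa\bar T.$$

Each active block contributes at least $\varepsilon\kappa\ell$ to this integral. There are thus at most $\bar T/(\varepsilon\ell)$ active blocks. Summing the conditional means gives $O(\varepsilon\,\mathbb E\bar T)$. ∎

### Proof of Lemma 3

Let $L=\lceil1/\kappa\rceil$. For small $\kappa$ we have

$$2L\le b,\qquad\tfrac13\le q^L\le\tfrac1e,\qquad w_j\ge\kappa/10\quad(j<2L).$$

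For a UDP packet $s$, define

$$\Gamma_s=\sum_{t=s+1}^{s+2L-1}v_{t+1}\ln\Big(1+\frac{w_{t-s}}{z_t}\Big).$$

Call $s$ *exposed* if $\Gamma_s\ge2\lambda$. We show that few exposed packets survive, and that few late packets are unexposed.

*Step 1: exposed survivors.* Start at any admission at which $s$ is in the queue. Consider a process that begins at 1, is multiplied by $1+w_{t-s}/z_t$ whenever a stage $t$ ends with a UDP admission, and becomes 0 when $s$ leaves the queue. By Lemma 1, it is a nonnegative supermartingale.

Call a UDP packet $s\in[1,n]$ *viable* if it is still queued at admission $s+1$. At most $T(n)+1\le\bar T$ viable packets have $v_{s+1}=0$.

For the others, start the supermartingale at admission $s$. It shows that the conditional probability that $s$ is viable and $v_{s+1}=1$ is at most $z_s/w_0\le10z_s/\kappa$. By (5),

$$\sum_{s=1}^nz_s\le T(n)+\frac q{1-q}\le\bar T.$$

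The expected number of viable packets is therefore at most $11\,\mathbb E\bar T/\kappa$.

For a viable packet, start the supermartingale at admission $s+1$. If $s$ survives, the value at admission $s+2L$ is $e^{\Gamma_s}$. By Markov's inequality, $s$ is an exposed survivor with conditional probability at most $e^{-2\lambda}=\kappa^2$. Every survivor is viable, so the expected number of exposed survivors in $[1,n]$ is at most $11\kappa\,\mathbb E\bar T$.

*Step 2: unexposed late packets.* This count is deterministic. Divide the packets into frames $F_k=[(k-1)L+1,kL]$. By setting aside at most $2L$ packets, we may restrict attention to frames with $(k+1)L\le n$.

Let $s\in F_k$ and $y\ge\kappa/10$. Each UDP packet $t+1\in[s+2,(k+1)L]$ with $z_t\le y$ adds to $\Gamma_s$ at least

$$\ln\Big(1+\frac{\kappa}{10y}\Big)\ge\frac{\kappa}{20y}.\tag{12}$$

First take $y=3\varepsilon$. By (12), an unexposed packet is followed within its frame by fewer than $1+120\varepsilon\lambda/\kappa$ late packets. So each frame contains at most $2+120\varepsilon\lambda/\kappa$ unexposed late packets.

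Next take $y=1/(100\lambda)$, and suppose that $z_{(k+1)L}\le y/3$. Since $z_{t+1}\ge qz_t$, we have $z_t\le y$ for $kL\le t\le(k+1)L$. Each TCP packet of $F_{k+1}$ contributes at least $\kappa/10$ to $z_{(k+1)L}$, so there are at most $10y/\kappa\le L/2$ of them. Hence $F_{k+1}$ contains at least $L/2$ UDP packets. By (12), every UDP packet $s\in F_k$ has

$$\Gamma_s\ge(L/2-1)\cdot5\lambda\kappa\ge2\lambda,$$

and is exposed.

Only frames with $z_{(k+1)L}>y/3$ can therefore contain unexposed UDP packets. By (5),

$$\sum_{k\ge1,\ kL\le n}z_{kL}\le\frac{(1-q)T(n)+q^L}{1-q^L}\le2\kappa\bar T.$$

So there are at most $600\lambda\kappa\bar T$ such frames. The number of unexposed late packets is at most

$$2L+600\lambda\kappa\bar T\,(2+120\varepsilon\lambda/\kappa)=O(\varepsilon\lambda^2\bar T+1/\kappa).$$

Adding the bound from Step 1 completes the proof. ∎
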